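\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sur}{sur}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The joint eigenvalue law]{The joint eigenvalue law of non-Hermitian random matrices with non-smooth entries}
\author{Claude}
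\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_n$ be an $n\times n$ matrix whose entries are independent copies of a real or complex random variable $\xi$ with mean zero, unit variance and finite moments (and $\E\xi^2=0$ in the complex case). We assume that the law of $\xi$ dominates a positive multiple of Lebesgue measure on some ball. It is otherwise arbitrary; for instance, $\xi$ may equal $\pm1$ with probability $0.999$. We prove that the joint law of all $n$ eigenvalues depends on $\xi$ only through $\E|\xi|^4$, up to an error $O(n^{-1/2})$ in total variation, and that this rate is optimal. We also show that this law and the eigenvalue law of the Ginibre ensemble are mutually contiguous, and we identify the asymptotic likelihood ratio.

The proof is based on the invariance of the spectrum under similarity and uses no local law.
\end{abstract}

\maketitle

\section{Introduction}

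Let $\Lambda(X)$ denote the multiset of eigenvalues of a square matrix $X$. When the $n\times n$ matrix $X_n$ has independent and identically distributed (iid) entries of mean zero and variance one, the points of $\Lambda(X_n/\sqrt n)$ fill the unit disk uniformly. This is the circular law \cite{TV10}. For Gaussian entries, the law of $\Lambda(X_n)$ is known exactly, beginning with the work of Ginibre \cite{Gi}.

For other entries, the finer structure of the spectrum has been studied one statistic at a time. Smooth linear statistics are asymptotically Gaussian \cite{RS,RV,CES1,CES2}. Local correlation functions are universal: see \cite{TV15} for four matching moments, \cite{CES3} for the edge, and \cite{MO,Os,DY} for the bulk. Very recently, the variance of the number of eigenvalues in a bulk domain was determined \cite{CEK}.

O'Rourke and Williams \cite{OW} considered partial linear statistics, in which some randomly selected eigenvalues are left out. Their method is to compare the two spectra as a whole. They pair the eigenvalues of $X_n/\sqrt n$ with those of an independent Ginibre matrix, and through these with the predicted locations of Meckes and Meckes \cite{MM}. All but $n^{3/4+o(1)}$ of the pairs are within distance $n^{-1/4+o(1)}$. Jalowy \cite{Ja} later improved the resulting Wasserstein bound to $n^{-1/2+o(1)}$, which is the scale of the eigenvalue spacing.

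In this paper, we ask how good the pairing can be if the two matrices are allowed to be dependent. We show that it can be exact. If the fourth cumulant vanishes and the entry law has a small continuous part, then the two spectra can be made to coincide with probability $1-O(n^{-1/2})$. A nonzero fourth cumulant only reweights the Ginibre law by a factor of order one. We know of no published result that compares the full eigenvalue laws of these ensembles.

\subsection{The model and notation}

Fix $\K=\R$ or $\K=\C$, and put $\beta=1$ or $\beta=2$, respectively.

\begin{definition}[iid matrix]
An \emph{iid matrix} with \emph{atom variable} $\xi\in\K$ is an $n\times n$ matrix $X_n=(x_{ij})$ of independent copies of $\xi$. When $\xi$ is standard normal in $\K$, we write $G_n$ and call it a \emph{Ginibre matrix}.
\end{definition}

\begin{assumption}\label{as}
The variable $\xi$ has finite moments of all orders, $\E\xi=0$, $\E|\xi|^2=1$, and $\E\xi^2=0$ if $\K=\C$. Moreover, there are an open ball $B\subset\K$ and $c_0>0$ such that
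\begin{equation}\label{doeblin}
\P(\xi\in A)\ge c_0\,\mathrm{Leb}(A\cap B)\qquad\text{for all Borel sets }A\subset\K.
\end{equation}
\end{assumption}

Condition \eqref{doeblin} is Doeblin's condition. It holds if $\xi$ has a density that is positive and continuous at one point, and it survives mixing with any other law. Thus atoms, singular parts and gaps in the support are all allowed. We denote the fourth cumulant by
\[ \kappa(\xi):=\E|\xi|^4-1-2/\beta . \]
By \eqref{doeblin}, $\kappa(\xi)+2/\beta=\mathrm{Var}(|\xi|^2)>0$.

Throughout, $n$ is large, and $U\ll V$ and $U=O(V)$ both mean $|U|\le CV$. Constants may depend on the atom distributions and on any parameter described as fixed. We write $\dtv$ for total variation distance. A \emph{spectral function} is a measurable function $F(X)$ of $\Lambda(X)$ with $|F|\le1$. No constant depends on $F$.

\subsection{The joint law of the eigenvalues}

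We begin with the complex case, where the answer is an explicit formula. With $z_1,\dots,z_n$ the eigenvalues of $G_n/\sqrt n$, let $L_1$ and $L_2$ be the statistics $\sum_i|z_i|^2$ and $\sum_i(|z_i|^4-2|z_i|^2)$ minus their means.

\begin{theorem}[Complex case]\label{thm:complex}
Let $\K=\C$, let $\xi$ satisfy Assumption \ref{as}, and put $\kappa=\kappa(\xi)$ and
\[ w_n:=\Big(1+\frac\kappa2\Big)^{-1/2}\exp\Big(\frac{\kappa}{2+\kappa}\Big(L_1+\frac\kappa6\Big)^2+\frac\kappa2L_2-\frac{\kappa^2}{24}\Big). \]
Then, with the supremum taken over all spectral functions,
\begin{equation}\label{LR}
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_F\big|\E F(X_n)-\E[F(G_n)\min(w_n,M)]\big|=0 .
\end{equation}
\end{theorem}

In other words, up to a vanishing error in total variation, the eigenvalues of $X_n$ have Ginibre's density multiplied by the truncated weight $w_n$. We deduce this from the analysis behind our two main results, which cover real and complex entries together.

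\begin{theorem}[Equal fourth cumulants]\label{thm:main}
Let $X_n$ and $X_n'$ be iid matrices whose atom variables $\xi,\xi'\in\K$ satisfy Assumption \ref{as} and $\E|\xi|^4=\E|\xi'|^4$. Then
\[ \dtv\big(\Lambda(X_n),\Lambda(X_n')\big)\ll n^{-1/2}. \]
Equivalently, the matrices can be coupled so that $\Lambda(X_n)=\Lambda(X_n')$ with probability $1-O(n^{-1/2})$.
\end{theorem}

To state the second result, put $Y=G_n/\sqrt n$. Let $s_2$ and $s_4$ be $\tr YY^*$ and $\tr(YY^*)^2-4\tr YY^*$ minus their means. Let $\mathsf w_\kappa$ be the density of $N(0,2/\beta+\kappa)\otimes N(\kappa,4/\beta)$ with respect to $N(0,2/\beta)\otimes N(0,4/\beta)$.

\begin{theorem}[General fourth cumulant]\label{thm:LR}
If $\xi\in\K$ satisfies Assumption \ref{as}, then \eqref{LR} holds with $w_n=\mathsf w_{\kappa(\xi)}(s_2,s_4)$. In particular, for any measurable sets $A_n$,
\[ \P(\Lambda(X_n)\in A_n)\to0\quad\text{if and only if}\quad\P(\Lambda(G_n)\in A_n)\to0 . \]
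\end{theorem}

\begin{remark}
Third moments need not match in Theorem \ref{thm:main}, and they show that the rate is optimal. If $\E(\operatorname{Re}\xi)^3\ne\E(\operatorname{Re}\xi')^3$, then the characteristic functions of $\operatorname{Re}\tr X_n/\sqrt n$ and $\operatorname{Re}\tr X_n'/\sqrt n$ differ by order $n^{-1/2}$.

Some condition like \eqref{doeblin} is necessary, since a purely atomic $\xi$ gives a spectrum at distance one from $\Lambda(G_n)$. We prove nothing about purely atomic laws, for which one could still hope for an approximate coupling.
\end{remark}

\subsection{Partial linear statistics and the circular law}

These theorems transfer statements between ensembles, however many eigenvalues the statements involve. We record two consequences for the questions of \cite{OW}.

\begin{corollary}\label{cor}
\textup{(i)} In the setting of Theorem \ref{thm:main}, select a subset of the eigenvalues by any rule, which may depend on the spectrum and on independent randomness. Sum any measurable function $f_n$ over this subset. The laws of the sums for $X_n$ and $X_n'$ are within $O(n^{-1/2})$ in total variation, uniformly in the rule and in $f_n$.

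\textup{(ii)} If $\xi\in\C$ satisfies Assumption \ref{as}, then $\sqrt n$ times the $L_1$-Wasserstein distance from the empirical spectral measure of $X_n/\sqrt n$ to the circular law is tight.
\end{corollary}

Part (i) is immediate. Part (ii) follows from Theorem \ref{thm:LR}, because the expected distance for $G_n$ is at most $4/\sqrt n$ for large $n$ \cite[Theorem 3]{Ja}. In the same way, the asymptotics of the largest bulk gap in \cite[Corollary 2]{LO} extend to every complex $\xi$ satisfying Assumption \ref{as}.

\subsection{Overview and outline}

The main step is Theorem \ref{thm:deriv}, proved in Section \ref{sec:deriv}. It says that each derivative of a spectral function in a matrix entry gains a factor $n^{-1/2}$ in expectation. The gradient of a spectral function commutes with the matrix. This allows us to trade a derivative in one entry for an average of derivatives in other entries, joined to it by self-avoiding paths. We use this trade first to move all derivatives onto the continuous part of the law, and then to make them small. The coefficients of the trade come from a lemma on circular elements, proved in Appendix \ref{app}. Section \ref{sec:main} deduces the three theorems.

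Several ingredients have precedents. Integration by parts under Doeblin's condition is used in \cite{BC}, and self-avoiding or non-backtracking paths play the role of orthogonal polynomials in \cite{FS}. Lemma \ref{lem:free} constructs a constrained version of a free Stein kernel \cite{FN}. The iteration in Lemma \ref{lem:apriori} resembles the Neumann series of matrix completion \cite{CR}, and likelihood ratios built from short cycles are familiar from \cite{Jn}.

\section{A derivative estimate}\label{sec:deriv}

We first truncate. A \emph{bump} is a smooth function compactly supported in $B$. Any finitely many moments of a bump can be prescribed, and we always choose the bump to depend linearly on them.

Choose $\ell_n\to\infty$ with $\ell_n=n^{o(1)}$ and $\E|\xi|^4\mathbf 1_{|\xi|>\ell_n}\le n^{-10}$. Restrict the law of $\xi$ to $B_n=\{|x|\le\ell_n\}$, add $n^{-10}$ times Lebesgue measure on $B_n$, and add a bump which restores the moments of order at most four. The result is a probability measure $p$ within $O(n^{-9})$ of the law of $\xi$ in total variation. It has the first two moments required in Assumption \ref{as}, and
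\begin{equation}\label{p}
\operatorname{supp}p=B_n,\quad p\ge n^{-10}dx\text{ on }B_n,\quad p\ge c\,dx\text{ on }B,\quad \int|x|^kdp\ll_k1 .
\end{equation}
In this section $p$ is any measure with these properties, and $P=p^{\otimes n^2}$.

Let $F$ be a spectral function and $0<\delta\le n^{-10}$. Put $F_\delta(X)=\E F(X+\delta G_n)$. For a compactly supported distribution $\Phi$ on $\K^{n\times n}$, write $\br\Phi$ for its pairing with $F_\delta$. We write $\Phi\equiv\Psi$ if $\br\Phi=\br\Psi$.

A distribution on $\K$ is \emph{tame} if it is a sum of boundedly many derivatives, of bounded order, of complex measures on $B_n$ whose absolute moments are each $O(1)$. It has \emph{rank at least $k$} if it annihilates the polynomials in $x,\bar x$ of degree less than $k$.

\begin{theorem}\label{thm:deriv}
Let $\delta=n^{-10}$ and fix $k_1,\dots,k_m$. Let $\Phi$ be obtained from $P$ by replacing $m$ of its factors by tame distributions of ranks at least $k_1,\dots,k_m$. Then
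\[ \br\Phi\ll n^{-(k_1+\dots+k_m)/2}. \]
\end{theorem}

\subsection{Tools}

On $\K$, define the operators
\[ M^+=x,\quad M^-=\bar x,\quad D^+=-\partial_{\bar x},\quad D^-=-\partial_x,\quad E^\sigma=M^\sigma-D^\sigma\quad(\sigma=\pm), \]
where $\bar x=x$ if $\K=\R$. The operators $E^\sigma$ annihilate the standard normal density. For $Z\in\{M,D,E\}$, let $Z^+_{ab}$ be $Z^+$ acting on $x_{ab}$, and let $Z^-_{ab}$ be $Z^-$ acting on $x_{ba}$. We treat these as matrices, so that $[Z,Z']_{ij}=\sum_m(Z_{im}Z'_{mj}-Z'_{im}Z_{mj})$. For a multi-index $\alpha\in\mathbb N^\beta$, we write $x^\alpha$ for the monomial in $x,\bar x$ and $D^\alpha=(-\partial)^\alpha$ for the corresponding derivative.

For $i\ne j$, conjugation by $I+se_je_i^{\mathsf T}$ preserves both $F$ and Lebesgue measure. Differentiating in $s$ and $\bar s$ gives $\int F\,[M^\sigma,D^{-\sigma}]_{ij}\Psi=0$ for all Schwartz functions $\Psi$. Taking for $\Psi$ the convolution of $\Phi$ with the density of $\delta G_n$, we get
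\begin{equation}\label{ward}
[M^\sigma+\delta^2D^\sigma,D^{-\sigma}]_{ij}\Phi\equiv0\qquad(i\ne j).
\end{equation}

Next, fix a bump $\rho\ge0$ of mass one. Let $R\ge3$, and let $\mu$ be a complex measure supported in a ball that contains $B$. Taylor's formula at $y$, averaged against $\rho(y)\,dy$, gives
\begin{equation}\label{taylor}
\mu=\sum_{|\alpha|<R}D^\alpha\phi_\alpha+\sum_{|\alpha|=R}D^\alpha\psi_\alpha,\qquad \phi_\alpha(y)=\frac{\rho(y)}{\alpha!}\int(x-y)^\alpha\mu(dx).
\end{equation}
Here $\psi_\alpha$ is the image of $\frac R{\alpha!}(1-t)^{R-1}(x-y)^\alpha\mu(dx)\rho(y)\,dy\,dt$ under the map $(1-t)y+tx$, where $0\le t\le1$. It is supported in the same ball. For fixed $x$ and $t$, the image of $\rho(y)\,dy$ has density $O((1-t)^{-2})$. Hence
\[ \|\psi_\alpha\|_\infty\le \frac{C^R}{R!}\int(1+|x|)^R\,|\mu|(dx). \]

Decompose $L^2(p)=\cH_0\oplus\cH_1\oplus\cH_2$, where $\cH_0$ consists of the constants, $\cH_1$ is spanned by $x$ and $\bar x$, and $\cH_2$ is the orthogonal complement. Norms in the next lemma are in $L^2(p)$.

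\begin{lemma}\label{lem:one}
\textup{(a)} $E^\sigma p=gp+D^\sigma(g'p)$, where $g,g'\in\cH_2$ have norm $O(1)$.

\textup{(b)} For each fixed $\eps>0$,
\[ E^\sigma p=g_0p+\sum_{1\le|\alpha|\le\lceil\log n\rceil}D^\alpha(g_\alpha p), \]
where $g_0\in\cH_2$, $\|g_0\|\le\eps$, $g_\alpha\perp\cH_0$ and $\|g_\alpha\|\le C_\eps^{|\alpha|}/|\alpha|!$.

\textup{(c)} If $\phi$ is tame of rank at least $k$ and $R\ge3$ is fixed, then
\[ \phi=\sum_{k\le|\alpha|<R}a_\alpha D^\alpha p+\sum_{R\le|\alpha|\le R+O(1)}D^\alpha(g_\alpha p),\qquad a_\alpha\ll1,\quad\|g_\alpha\|\le n^6. \]
\end{lemma}

\begin{proof}
(a) Let $\tilde p$ be a bump of mass one and mean zero. Take $g'p=\tilde p-p$ and $gp=M^\sigma p-D^\sigma\tilde p$. Both have rank at least two, and the bounds follow from \eqref{p}.

(b) Let $g_0p$ be $\mathbf 1_{|x|>L}M^\sigma p$ minus a bump with the same moments of order at most one. Then $\|g_0\|\le\eps$ if $L=L(\eps)$ is large. The measure $(g-g_0)p$ is supported in $\{|x|\le L\}$ and has rank at least two. Apply \eqref{taylor} to it with $R=\lceil\log n\rceil$. The terms with $|\alpha|\le1$ vanish.

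In each remaining term $D^\alpha\phi_\alpha$, absorb one derivative into the bump $\phi_\alpha$, which makes its integral zero. Do the same with the part $(\int\psi_\alpha)\rho$ of $\psi_\alpha$. The rest of $\psi_\alpha$ has integral zero. By \eqref{p}, its density with respect to $p$ has norm at most $n^5C_L^R/R!$, and $n^5\le e^{5R}$. Finally, add $D^\sigma(g'p)$.

(c) Solve a triangular system for the $a_\alpha$ so that $\phi-\sum a_\alpha D^\alpha p$ has rank at least $R$. Apply \eqref{taylor} to each measure in this difference. This leaves terms with at least $R$ derivatives, and a bump of rank at least $R$. Apply \eqref{taylor} to that bump as well. The bound on $g_\alpha$ again follows from \eqref{p}.
\end{proof}

Our last tool concerns words in the letters $\pm$. Let $\mathcal F$ be the Hilbert space with these words, including the empty word $\emptyset$, as orthonormal basis. Put $\mathsf C^\sigma u=u\sigma+u'$ if $u$ is the word $u'$ followed by the letter $-\sigma$, and $\mathsf C^\sigma u=u\sigma$ otherwise. On $\mathcal F\otimes\mathcal F$, put
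\[ \Omega=\emptyset\otimes\emptyset,\qquad\mathsf A^\sigma=\mathsf C^\sigma\otimes1-1\otimes\mathsf C^\sigma,\qquad\mathsf J^\sigma(u\otimes v)=u\,\sigma\,v^{\mathrm{rev}}\in\mathcal F, \]
where $v^{\mathrm{rev}}$ is $v$ read backwards.

\begin{lemma}\label{lem:free}
For each $\theta>0$ and $\tau=\pm$, there are finite linear combinations $K^+,K^-$ of pairs of words of odd total length such that the vectors
\[ q^\sigma:=\mathbf 1_{\sigma=\tau}\,\Omega-\mathsf A^{-\sigma}K^\sigma \]
satisfy $\|q^\pm\|\le\theta$ and $\mathsf J^+q^++\mathsf J^-q^-=0$.
\end{lemma}

The proof is in Appendix \ref{app}. The last identity forces the coefficient of $\Omega$ in $q^\pm$ to vanish, so $q^\pm$ involves only pairs of total length at least two. Below, $\theta$ is a small constant.

\subsection{Diagrams}

A \emph{diagram} $\Gamma$ assigns to each position $e\in\{1,\dots,n\}^2$ a multi-index $\alpha_e$ and a type $\iota_e\in\{0,1,2\}$. We use the following terms.
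\begin{itemize}
\item The position $e$ carries $|\alpha_e|$ \emph{legs} and has \emph{multiplicity} $|\alpha_e|+\iota_e$. It is an \emph{edge} if its multiplicity is positive, and it is \emph{heavy} if $\iota_e=2$.
\item The \emph{degree} of an index is the total multiplicity of the edges at it, with loops counted twice. The \emph{vertices} are the indices of positive degree.
\item The \emph{size} of $\Gamma$ is its total multiplicity. The number of legs is $r(\Gamma)$, and the number of heavy edges is $h(\Gamma)$.
\end{itemize}
All diagrams below have size $(\log n)^{O(1)}$.

A \emph{state} is a family $\Phi=(g_\Gamma)$ with $g_\Gamma\in\bigotimes_e\cH_{\iota_e}\subset L^2(P)$. It represents the distribution $\sum_\Gamma(\prod_eD_e^{\alpha_e})(g_\Gamma P)$. The operator $D^\sigma_{ab}$ acts on states by adding a leg. By the Leibniz rule, $M^\sigma_{ab}$ either removes a leg or multiplies $g_\Gamma$ by $x$ or $\bar x$. Since $x\cH_2$ and $\bar x\cH_2$ are orthogonal to $\cH_0$, it lowers a multiplicity by at most one. Its norm is $n^{o(1)}$.

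For a weight $\omega$, put $\|\Phi\|_\omega^2=\sum_\Gamma\omega(\Gamma)^2\|g_\Gamma\|^2$. With $\lambda=(\log n)^{2/3}$, we use the weights
\[ \omega_N=(N+h+r)^{r/2}\quad(0\le N\le n^3\delta^{-2}),\qquad\omega_*=2^h\lambda^r, \]
and we abbreviate the norms to $\|\cdot\|_N$ and $\|\cdot\|_*$. Diagrams may also carry decorations, such as a marked leg. Decorations do not affect the distribution represented.

Our operators are sums of \emph{transitions} $t$, each a linear map from the space of one diagram $\Gamma$ to the space of another diagram $\Gamma'$. If at most $\mathsf m(\Gamma')$ transitions end at $\Gamma'$, then by the Cauchy--Schwarz inequality the squared operator norm is at most
\begin{equation}\label{schur}
\sup_\Gamma\sum_{t:\Gamma\to\Gamma'}\mathsf m(\Gamma')\,\|t\|^2\,\frac{\omega(\Gamma')^2}{\omega(\Gamma)^2}.
\end{equation}

An \emph{error operator} has $(\log n)^{O(1)}$ transitions between any two diagrams, each of the following kind. Every vertex of $\Gamma$ is a vertex of $\Gamma'$. The two diagrams differ at $O(1)$ positions, and by $O(1)$ legs at each. If $\Gamma'$ has $d$ new vertices, then either
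\[ \|t\|\le n^{-(d+1)/2+o(1)}\text{ and }r(\Gamma')\le r(\Gamma),\quad\text{or}\quad\|t\|\ll\delta^2n^{-d/2}\text{ and }r(\Gamma')\le r(\Gamma)+1 . \]
At most $n^{d+o(1)}$ such transitions start at $\Gamma$, and at most $n^{o(1)}$ end at $\Gamma'$. The ratio of weights is $O(1)$ in the first case and $O(n^{3/2}/\delta)$ in the second. By \eqref{schur},
\begin{equation}\label{err}
\text{an error operator has norm at most }n^{-1/2+o(1)}\text{ for each of }\omega_N,\ \omega_* .
\end{equation}

Now let $\Phi=D^\tau_{kl}\Phi_0$ be supported on a single diagram $\Gamma$. Call an index \emph{fresh} if it is not a vertex of $\Gamma$. For words $u=u_1\cdots u_a$ and $v=v_1\cdots v_b$, put
\[ [u|Z|v]:=n^{-(a+b)/2}\sum M^{u_1}_{i_0i_1}\cdots M^{u_a}_{i_{a-1}i_a}\,Z_{i_aj_b}\,M^{v_b}_{j_bj_{b-1}}\cdots M^{v_1}_{j_1j_0}\,\Phi_0 . \]
Here $i_0=k$, $j_0=l$, and the sum is over distinct fresh $i_1,\dots,i_a,j_1,\dots,j_b$. We extend this notation bilinearly in $u$ and $v$.

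\begin{lemma}\label{lem:rules}
The following relations hold up to an error operator applied to $\Phi$. Each error transition removes at most one leg other than $D^\tau_{kl}$.

\textup{(a)} If $k$ and $l$ have degree at least two in the diagram of $\Phi_0$, then
\[ \Phi\equiv-\sum_{\sigma,u,v}q^\sigma_{u,v}\,[u|E^\sigma|v]. \]

\textup{(b)} If $k$ has degree at least three in $\Gamma$, then, summing over distinct fresh $m,j$,
\[ \Phi\equiv\frac1n\sum_{\sigma,m,j}\big(E^\sigma_{km}D^{-\sigma}_{mj}-D^{-\sigma}_{km}E^\sigma_{mj}\big)M^\tau_{jl}\,\Phi_0 . \]
The mirror image of this relation holds if $l$ has degree at least three.
\end{lemma}

\begin{proof}
Let $a+b$ be odd and bounded. If $a=0$, suppose that $k$ has degree at least two once the factors $M$ in $[u|Z|v]$ have been applied to $\Phi_0$. If $b=0$, suppose the same of $l$. We claim that, up to errors,
\begin{equation}\label{basic}
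[\mathsf C^\sigma u|D^{-\sigma}|v]\equiv[u|D^{-\sigma}|\mathsf C^\sigma v].
\end{equation}
Write $i=i_a$ and $j=j_b$. These indices are distinct, so \eqref{ward} gives $[u|Z|v]\equiv0$ for $Z=n^{-1/2}[M^\sigma+\delta^2D^\sigma,D^{-\sigma}]$. The terms with $\delta^2$ are errors of the second kind.

Consider the terms $n^{-1/2}M^\sigma_{im}D^{-\sigma}_{mj}$. Those in which $m$ is fresh and off the two paths sum to $[u\sigma|D^{-\sigma}|v]$. There are $(\log n)^{O(1)}$ other values of $m$. For these, the two factors act at different positions, and the new leg keeps $m$ and $j$ as vertices. The only vertex that can disappear is therefore $i$, and only if it has degree one. When no vertex disappears, we have $a+b$ new vertices and the coefficient $n^{-(a+b+1)/2}$, which is an error.

By our hypothesis, $i$ disappears exactly when $a\ge1$, $m=i_{a-1}$, $u_a=-\sigma$, and we take the constant part of the product $|x|^2=1+(|x|^2-1)$. Summing over the now free index $i$ gives $(1-n^{-1+o(1)})[u_1\cdots u_{a-1}|D^{-\sigma}|v]$, and the deviation from $1$ is an error. This accounts for the left side of \eqref{basic}. The terms $D^{-\sigma}_{im}M^\sigma_{mj}$ give the right side in the same way.

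For (a), sum \eqref{basic} against the coefficients of $K^\pm$. This gives $\Phi\equiv\sum q^\sigma_{u,v}[u|D^\sigma|v]$. The state $[u|M^\sigma|v]$ depends only on the word $u\sigma v^{\mathrm{rev}}$, so $\sum q^\sigma_{u,v}[u|M^\sigma|v]=0$ by Lemma \ref{lem:free}. Subtracting proves (a).

For (b), take $u=\emptyset$ and $v=\tau$ in \eqref{basic}, and sum over $\sigma$. The degree condition holds, also when $k=l$. We obtain (b) with $M^\sigma$ in place of $E^\sigma$. The same sum with $D^\sigma$ in place of $E^\sigma$ vanishes, which proves (b). The mirror image comes from $u=\tau$ and $v=\emptyset$.
\end{proof}

\subsection{Removing derivatives}

Decorate each diagram with a set of \emph{active} edges. Call it \emph{ready} if the endpoints of the active legs still have degree at least two after all active legs are deleted.

Consider a ready diagram with $\varrho\ge1$ active edges that carry legs. At each of these edges choose one leg and apply Lemma \ref{lem:rules}(a). Average the $\varrho$ results, substitute Lemma \ref{lem:one}(a) for $E^\sigma p$, and declare the new edges active. This defines an operator $\mathcal T$ with $\Phi\equiv\mathcal T\Phi$ up to errors. Each transition removes one leg and attaches a path with exactly one heavy edge, which carries at most one leg. The new diagram is again ready.

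\begin{lemma}\label{lem:T}
Take as weight $\omega_N$ of the active part, multiplied by any weight of the inactive part. Then $\|\mathcal T\|\le C_1\theta$, where $C_1$ depends on neither $\theta$ nor $N$.
\end{lemma}

\begin{proof}
The squared norms of the transitions from $\Gamma$ sum to $O(\theta^2/\varrho)$.

Suppose we are given $\Gamma'$ and its new heavy edge. Walk away from that edge in each direction. An interior vertex of the path has degree one apart from the edge by which we arrive, while $k$ and $l$ have degree at least two. So the path is determined, and there are $O(1)$ choices for the removed leg.

Let $h$ and $r$ refer to the active part of $\Gamma$. If the new heavy edge carries a leg, it is one of at most $\varrho+1$ edges. The squared ratio of weights is then $(1+1/(N+h+r))^r\le e$. If it carries no leg, it is one of $h+1$ edges, and the squared ratio of weights is $1/(N+h+r)\le1/(h+1)$. Apply \eqref{schur} to the two cases separately.
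\end{proof}

Put $T=\lceil\log^3n\rceil$, and assume from now on that $C_1\theta\le1/10$.

A non-heavy edge with legs can be \emph{normalized} as follows. Given $g\in\cH_0\oplus\cH_1$ and $|\alpha|\ge1$, let $\phi$ be a bump with the same moments of order at most one as $gp$. Write
\[ D^\alpha(gp)=D^\alpha(gp-\phi)+D^\alpha\phi, \]
and absorb $\min(2,|\alpha|)$ derivatives into $\phi$ in the last term. In each resulting term the position is still an edge, and it is heavy if it has legs. This operation is bounded and adds no legs.

\begin{lemma}\label{lem:apriori}
If every edge with legs is heavy in every diagram of $\Phi$, then
\[ \br\Phi\ll\|\Phi\|_0+2^{-T}\|\Phi\|_{n^3\delta^{-2}}. \]
\end{lemma}

\begin{proof}
Declare all edges active. Set aside the part of $\Phi$ without legs. Replace the rest by its image under $\mathcal T$ plus the errors, and normalize the $O(1)$ edges in each error term that need it. The normalized errors still form an error operator. By \eqref{err} and Lemma \ref{lem:T}, this step has norm at most $1/2$ for every $\omega_N$. Repeat it $T$ times.

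Distinct diagrams without legs are orthogonal in $L^2(P)$. Since $|F_\delta|\le1$, the parts set aside contribute at most $2\|\Phi\|_0$.

It remains to bound the state $\Psi$ left at the end. There are at most $(2n^2)^r$ derivatives of $F_\delta$ of order $r$, and each is bounded by $(C\sqrt r/\delta)^r$. With $N=n^3\delta^{-2}$, the Cauchy--Schwarz inequality gives $|\br\Psi|^2\le\|\Psi\|_N^2\sum_r(Cr/n)^r$. The sum is over $r\le(\log n)^{O(1)}$, so it is bounded.
\end{proof}

\subsection{Making derivatives small}

For the rest of this section, $\delta=n^{-10}$. Let $d_i$ be the number of legs at the index $i$, with loops counted twice. The \emph{surplus} of a diagram is $\sur(\Gamma)=\sum_i(d_i-2)_+$.

\begin{lemma}\label{lem:gain}
Fix an integer $s\ge0$. If the diagrams of $\Phi$ have bounded size and surplus at least $s$, then $\br\Phi\ll n^{-s/13}\|\Phi\|_0$.
\end{lemma}

\begin{proof}
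For $s=0$, normalize and apply Lemma \ref{lem:apriori}. Now let $s\ge1$. Call a state \emph{moderate} if its diagrams have $O(\log n)$ legs and $O(1)$ non-heavy edges with legs.

\emph{Claim.} A moderate state $\Phi$ with surplus at least $s\ge1$ is equivalent to a moderate state $\Psi$ with surplus at least $s-4$ and $\|\Psi\|_*\le n^{-1/3}\|\Phi\|_*$.

Assume the claim, apply it $\lceil s/4\rceil$ times, and normalize at a cost of $(\log n)^{O(1)}$. For $r=O(\log n)$ we have $\omega_0\le e^{h/2}r^{r/2}\le\omega_*$ and $\omega_{n^3\delta^{-2}}\le e^{O(\log^2n)}\omega_0$. Lemma \ref{lem:apriori} therefore gives $|\br\Phi|\le n^{-s/12+o(1)}\|\Phi\|_0$, which suffices.

To prove the claim, mark in each diagram one leg and an endpoint of it of degree at least three. We call this endpoint the \emph{pivot}. Write the leg as $D^\tau_{kl}$ with pivot $k$; the other case is the mirror image. A \emph{round} consists of three steps.
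\begin{enumerate}
\item Apply Lemma \ref{lem:rules}(b). Record $k,m,j$, and mark the new leg $D^{-\sigma}$ with pivot $m$. Substitute Lemma \ref{lem:one}(b) for $E^\sigma p$, and call its position $f$.
\item In each term $D^\alpha(g_\alpha p)$ with $|\alpha|\ge1$, declare $f$ to be the only active edge. Apply $\mathcal T$ a total of $T$ times, each time setting aside the part without active legs.
\item Collect the parts set aside and the term with $g_0$. Erase all decorations except the marked leg and its pivot. Call the result $\mathcal R\Phi$.
\end{enumerate}
The diagrams in step (2) are ready, because $g_\alpha\perp\cH_0$ and each endpoint of $f$ meets another edge. In $\mathcal R\Phi$ the pivot again has degree at least three. Indeed, it meets the marked leg and $f$, and either $f$ is heavy or a path has been attached to it.

We now estimate $\mathcal R$. In step (1), there are $O(n^2)$ terms with coefficient $1/n$. The old diagram is determined by the new one up to $O(1)$ choices, since $l$ is the neighbor of $j$ other than $m$. So step (1) costs a factor $O(\|g_\alpha\|)$, apart from the weight of $f$.

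Consider the part set aside after $t\ge1$ applications of $\mathcal T$. It has at most $t+1$ new heavy edges, and as many legs as before the round. The pivot has at most $t+2$ neighbors, so there are $O(t)$ choices for $k$ and $j$. These determine the active edges: they are the edges, other than the marked one, that meet the component of $m$ after $k$ and $j$ are deleted. By \eqref{schur} and Lemma \ref{lem:T} with $N=0$,
\[ \|\mathcal R\|_*\le C\eps+C\sum_{|\alpha|\ge1}\frac{C_\eps^{|\alpha|}}{|\alpha|!}(1+|\alpha|)^{|\alpha|/2}\sum_{t\ge1}\sqrt t\,(2C_1\theta)^t\le C\eps+C_\eps'\theta . \]
Here $C$ depends on neither $\eps$ nor $\theta$, and $C_\eps'$ does not depend on $\theta$. Choose $\eps$ and then $\theta$ so that $\|\mathcal R\|_*\le1/4$.

Next we estimate what a round leaves behind. By Lemma \ref{lem:T} with $N=\lambda^2$, the whole state after $t$ applications of $\mathcal T$ has $\omega_*$-norm at most
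\[ C(2C_1\theta)^t\sum_\alpha\frac{(2\lambda C_\eps)^{|\alpha|}}{|\alpha|!}\,\|\Phi\|_*\le5^{-t}n^{o(1)}\|\Phi\|_* . \]
Erasing all decorations costs $(\log n)^{O(1)}$. By \eqref{err}, the errors of the round and the part that still has active legs at time $T$ have total norm at most $n^{-1/2+o(1)}\|\Phi\|_*$.

Perform $\lceil\log n\rceil$ rounds. Let $\Psi$ be the sum of everything left behind and of $\mathcal R^{\lceil\log n\rceil}\Phi$, with decorations erased. Then $\Psi\equiv\Phi$ and $\|\Psi\|_*\le n^{-1/2+o(1)}\|\Phi\|_*$. Sizes have grown by $O(T\log n)$, numbers of legs by $O(\log n)$, and numbers of non-heavy edges with legs by $O(1)$. Each term has passed through at most one error transition, so it has lost at most two of the original legs. This proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deriv}}

Let $\pi$ be a monomial of fixed degree $r$ in the commuting operators $D^\sigma_{ab}$, involving $v$ distinct indices. Put $c(\pi)=\br{\pi P}$, and call $\chi=r-v$ the \emph{excess} of $\pi$.

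The number $c(\pi)$ does not change when the indices are permuted. The average of $\pi P$ over all permutations is a state of norm $O(n^{-v/2})$ and surplus at least $2\chi$. Lemma \ref{lem:gain} gives
\begin{equation}\label{crude}
\hat c(\pi):=n^{v/2}|c(\pi)|\ll n^{-2\chi_+/13}.
\end{equation}
The same lemma controls the second sum in Lemma \ref{lem:one}(c). An edge with $R$ legs forces surplus at least $2R-4$. Hence a product containing $m'\ge1$ such remainders contributes $O(n^{6m'-(2R-4)/13})$. This is negligible when $R$ is a large constant. It therefore suffices to prove $c(\pi)\ll n^{-r/2}$.

Put $U_{ij}=\sum_\sigma[M^\sigma,D^{-\sigma}]_{ij}$ for $i\ne j$. Since $\sum_\sigma[D^\sigma,D^{-\sigma}]=0$, we have $U_{ij}=\sum_\sigma[E^\sigma,D^{-\sigma}]_{ij}$, and \eqref{ward} gives $U_{ij}\Phi\equiv0$. A direct computation shows that
\begin{equation}\label{comm}
U_{ij}D^\tau_{ab}-D^\tau_{ab}U_{ij}=\mathbf 1_{b=i}D^\tau_{aj}-\mathbf 1_{a=j}D^\tau_{ib}+\mathbf 1_{\K=\R}\big(\mathbf 1_{a=i}D^\tau_{jb}-\mathbf 1_{b=j}D^\tau_{ai}\big).
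\end{equation}
Let $\pi=D^\tau_{il}\pi_0$, choose an index $j$ not in $\pi$, and put $\tilde\pi=D^\tau_{jl}\pi_0$. The relation $\br{U_{ij}\tilde\pi P}=0$ becomes
\begin{equation}\label{wick}
c(\pi)=\sum_{\pi'}c(\pi')+\sum_{\sigma,m}\big\langle\tilde\pi\,\big(E^\sigma_{im}D^{-\sigma}_{mj}-D^{-\sigma}_{im}E^\sigma_{mj}\big)P\big\rangle .
\end{equation}
Here $\pi'$ is obtained from $\tilde\pi$ by changing one occurrence of $i$ to $j$. If $\K=\C$, only occurrences as a second subscript are changed. Using $U_{ji}$ gives the analogous identity with first and second subscripts exchanged.

Suppose $\chi\ge1$, and choose an index $i$ that occurs at least three times. Each $\pi'$ has $v+1$ indices and excess $\chi-1$. Expand $E^\sigma p$, which has rank at least two, by Lemma \ref{lem:one}(c). The last sum in \eqref{wick} then consists of monomials of excess at least $\chi+1$. There are $O(n)$ of them with $v+2$ indices and $O(1)$ with $v+1$ indices. So for every fixed $A$,
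\begin{equation}\label{rec}
\hat c(\pi)\ll n^{-1/2}\max_{\chi(\pi')=\chi-1}\hat c(\pi')+\max_{\chi(\pi'')\ge\chi+1}\hat c(\pi'')+n^{-A},
\end{equation}
where the maxima are over monomials of bounded degree.

We show by induction on $k\ge0$ that $\hat c(\pi)\ll n^{-k/2}$ whenever $\chi\ge k$. By \eqref{crude}, this holds for $k=0$, and for any $k$ when $\chi\ge4k$. Given the statement for $k-1$, the bound \eqref{rec} lowers the threshold $4k$ one step at a time until it reaches $k$. Taking $k=\chi$, or using \eqref{crude} if $\chi<0$, gives $c(\pi)\ll n^{-r/2}$. \qed

\section{Proofs of Theorems \ref{thm:complex}, \ref{thm:main} and \ref{thm:LR}}\label{sec:main}

\subsection{Tools}

We first remove the smoothing.

\begin{lemma}\label{lem:smooth}
For $\delta=n^{-10}$, we have $\int F_\delta\,dP=\int F\,dP+O(1/n)$.
\end{lemma}

\begin{proof}
By the heat equation, $\frac d{d\delta}\int F_\delta\,dP=\beta\delta\sum_{a,b}\br{D^+_{ab}D^-_{ba}P}$. Each term has two legs. After normalization, Lemma \ref{lem:apriori} bounds the derivative by $O(n^2\delta+2^{-T}n^5/\delta)$. The integral of this bound over $e^{-n^5}\le\delta\le n^{-10}$ is $O(1/n)$.

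It remains to show that $\E F(X+Y)=\E F(X)+O(1/n)$ when $X$ has law $P$ and $Y$ is deterministic with $\|Y\|\le n^2e^{-n^5}$. We may assume that $F$ is a smooth function of $t_k=\tr X^k/k$, $1\le k\le n$. Write $p=\eps\rho+(1-\eps)p'$, where $\eps>0$ is constant and $p'$ is a probability measure. Let $S$ be the random set of positions whose entries are drawn from $\rho$.

A random directed graph with edge probability at least $C(\log n)/n$ is Hamiltonian with probability tending to one \cite{AV}. The set $S$ contains the union of $\lceil\log^2n\rceil$ independent such graphs and of a further independent set of density $\eps/2$. Hence, with probability $1-O(1/n)$, it contains the support of a cyclic permutation matrix $Q$ and, for each $k$, a position $e_k$ in the support of $(Q^{k-1})^{\mathsf T}$. Condition on such a set $S$ and on the entries outside it.

Put $\Delta(X)=\det(\partial t_k/\partial x_{e_l})_{k,l}$. Since $\partial t_k/\partial x_{ab}=(X^{k-1})_{ba}$, this polynomial is homogeneous of degree $n(n-1)/2$, and $\Delta(Q)=1$. Thus $s\mapsto\Delta(X+sQ)$ is monic. Its modulus is at most $2e^{-n^4}$ only within distance $e^{-n^2}$ of a root. The entries on the support of $Q$ have joint density at most $C^n$ on $B^n$. Integrating first in the direction $Q$ gives
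\[ \P\big(|\Delta(X)|\le2e^{-n^4}\big)\le e^{-n}, \]
and the same bound holds for $X+Y$.

Let $\vartheta$ be a smooth function of $e^{n^4}\Delta$ with values in $[0,1]$, equal to $0$ when $|\Delta|\le e^{-n^4}$ and to $1$ when $|\Delta|\ge2e^{-n^4}$. By Cramer's rule, $\Delta\,\partial_eF=\sum_l\Delta_{e,l}\,\partial_{e_l}F$ for every position $e$, and similarly for the conjugate derivatives. The minors $\Delta,\Delta_{e,l}$ and their derivatives are at most $e^{n^3}$ on the relevant set. Integrating by parts in the variables $x_{e_l}$, which have the smooth density $\rho$, gives $|\E\,\partial_e(F\vartheta)(X+uY)|\le e^{3n^4}$ for $0\le u\le1$. Integration in $u$ completes the proof.
\end{proof}

From now on $\delta=n^{-10}$. Let $p_0$ and $p_1$ be the truncations, with a common $\ell_n$, of two laws that satisfy Assumption \ref{as} and have fourth cumulants $\kappa_0$ and $\kappa_1$. The measures $p_t=(1-t)p_0+tp_1$ satisfy \eqref{p} uniformly, if we use the ball of $p_0$ for $t\le1/2$ and the ball of $p_1$ otherwise. Put
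\[ S_2=\frac1n\tr D^+D^-,\qquad S_4=\frac1{n^2}\tr(D^+D^-)^2,\qquad m_{a,b}(t)=\br{S_2^aS_4^bP_t}. \]

\begin{lemma}\label{lem:ode}
For fixed $a,b\ge0$, uniformly in $0\le t\le1$, we have $m_{a,b}\ll1$ and
\[ m_{a,b}'=(\kappa_1-\kappa_0)\Big(\frac{\beta^2}8m_{a+2,b}+\frac\beta4m_{a,b+1}\Big)+O(n^{-1/2}). \]
\end{lemma}

\begin{proof}
The operator $\Pi=S_2^aS_4^b$ is $n^{-a-2b}$ times a sum of $n^{2a+4b}$ monomials of degree $2a+4b$. So Theorem \ref{thm:deriv} remains true for the functional $\br{\Pi\,\cdot\,}$. By \eqref{comm}, $\Pi$ commutes with $U_{ij}$, so \eqref{wick} also remains true. In this proof, write $c(\pi)=\br{\Pi\pi P_t}$.

Call an index of $\pi$ \emph{unbalanced} if it occurs an odd number of times when $\K=\R$, or unequally often as a first and a second subscript when $\K=\C$. Let $\pi$ have degree $r$. The last sum in \eqref{wick} is $O(n\cdot n^{-(r+3)/2})$. By induction on the number of occurrences of an unbalanced index, any $\pi$ with such an index has $c(\pi)\ll n^{-(r+1)/2}$.

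We can feed this back into \eqref{wick}. In the last sum, the monomials of degree $r+3$ in which $m$ is a new index contain $m$ exactly three times. Hence that sum is in fact $O(n^{-(r+2)/2})$. It follows that
\begin{equation}\label{wick2}
c(\pi)=\sum_{\pi'}c(\pi')+O(n^{-(r+2)/2})
\end{equation}
for all $\pi$, and that $c(\pi)\ll n^{-(r+2)/2}$ if $\pi$ has an unbalanced index.

Now $m_{a,b}'$ is a sum over positions $e$, in which the factor of $P_t$ at $e$ is replaced by $p_1-p_0$. This measure has rank at least three, so the diagonal positions contribute $O(n^{-1/2})$. At the other positions, apply Lemma \ref{lem:one}(c). The terms with $|\alpha|\ge5$ and the unbalanced terms contribute $O(n^2\cdot n^{-5/2})$.

The only term left is $(D^+D^-)^2p_t$. Comparing fourth moments shows that its coefficient is $(\kappa_1-\kappa_0)/24$ if $\K=\R$ and $(\kappa_1-\kappa_0)/4$ if $\K=\C$. Applying \eqref{wick2} at both indices gives
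\[ c\big((D^+_{12}D^-_{21})^2\big)=A\,c(D^+_{12}D^-_{21}D^+_{34}D^-_{43})+A'c(D^+_{12}D^-_{23}D^+_{34}D^-_{41})+O(n^{-3}), \]
where $(A,A')=(3,6)$ if $\K=\R$ and $(A,A')=(2,2)$ if $\K=\C$. The two values of $c$ on the right equal $n^{-2}m_{a+2,b}$ and $n^{-2}m_{a,b+1}$ up to $O(n^{-3})$, because only $O(n^3)$ terms of $S_2^2$ and $S_4$ have a repeated index.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

When $\kappa_0=\kappa_1$, Lemma \ref{lem:ode} gives $m_{0,0}(1)-m_{0,0}(0)\ll n^{-1/2}$. Removing the smoothing costs $O(1/n)$ by Lemma \ref{lem:smooth}, and removing the truncation costs $O(n^{-7})$. All bounds are uniform in $F$. \qed

\subsection{Proof of Theorem \ref{thm:LR}}

Let $p_0$ come from the normal law and $p_1$ from $\xi$. Let $F=F_n$ be any sequence of spectral functions. For $f\in L^2(p_t)$ of mean zero, put
\[ W_{a,b}=n^{-a-2b}\sum\ \prod_{a\text{ factors}}f(x_{ij})\prod_{b\text{ factors}}x_{ij}\bar x_{kj}x_{kl}\bar x_{il}, \]
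where each factor has its own indices and all $2a+4b$ indices are distinct.

Suppose that $fp_t$ and $D^+D^-p_t$ have the same moments of order at most two. In $m_{a,b}(t)$, drop the terms with repeated indices. Then replace $D^+D^-p_t$ by $fp_t$ and $D^\sigma p_t$ by $M^\sigma p_t$. Each difference has higher rank than the factor it replaces, so Theorem \ref{thm:deriv} gives
\begin{equation}\label{W}
m_{a,b}(t)=\int F_\delta W_{a,b}\,dP_t+O(n^{-1/2}).
\end{equation}
Take $fp_t$ to be a bump. By orthogonality, $\|W_{a,b}\|_{L^2(P_t)}^2\le C^{a+b}a!\,b!$.

Pass to a subsequence along which each $m_{a,b}$ converges uniformly to a limit $\mu_{a,b}$. The limits solve the equations of Lemma \ref{lem:ode} without error term, and $|\mu_{a,b}|\le C^{a+b}\sqrt{a!\,b!}$. Hence $|\mu_{0,0}^{(k)}|\le C^kk!$, and $\mu_{0,0}$ is real analytic on $[0,1]$.

We now identify $\mu_{a,b}(0)$. At $t=0$ we may take $f=|x|^2-1$ in \eqref{W}. With an error $o(1)$, we may also replace $P_0$ by the law of $G_n$ and $F_\delta$ by $F$. Expanding the traces shows that $s_2-W_{1,0}$ and $s_4-W_{0,1}$ tend to zero in $L^2$. Moreover, up to $O(n^{-1/2})$ in $L^2$,
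\[ W_{1,0}W_{a,b}=W_{a+1,b}+\tfrac{2a}\beta W_{a-1,b},\qquad W_{0,1}W_{a,b}=W_{a,b+1}+\tfrac{4b}\beta W_{a,b-1}. \]
To see this, expand the left sides into products of centered functions of distinct entries. A sum of such products over $v$ indices has norm $O(n^{v/2})$. So a term survives only if every index shared by the new factor and the old ones disappears from it. By connectedness, the new factor then either shares no index or cancels an old factor exactly.

Let $Z=(Z_1,Z_2)$ have law $N(0,2/\beta)\otimes N(0,4/\beta)$, and let $H_{a,b}$ be its monic Hermite polynomials. The relations above are the Hermite recursions, so $W_{a,b}-H_{a,b}(s_2,s_4)\to0$ in probability. The variables $W_{a,b}$ are bounded in $L^2$ and have mean zero unless $a=b=0$. Hence every limit point of $(s_2,s_4)$ has the moments of $Z$, and so $(s_2,s_4)\to Z$ in law.

Along a further subsequence, $(F_n(G_n),s_2,s_4)$ converges in law to some $(\zeta,Z_1,Z_2)$. Then $\mu_{a,b}(0)=\E\zeta H_{a,b}(Z)$. The density $\varphi_t$ of $N(0,2/\beta+t\kappa)\otimes N(t\kappa,4/\beta)$ satisfies
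\[ \partial_t\varphi_t=\kappa\big(\tfrac12\partial_1^2-\partial_2\big)\varphi_t,\qquad H_{a,b}\,\varphi_0=\big(-\tfrac2\beta\partial_1\big)^a\big(-\tfrac4\beta\partial_2\big)^b\varphi_0 . \]
So the analytic functions $\mu_{0,0}(t)$ and $\E\zeta\mathsf w_{t\kappa}(Z)$ have the same derivatives at $0$, and they agree at $t=1$. With Lemma \ref{lem:smooth}, this gives
\begin{equation}\label{limit}
\E F_n(X_n)\to\E\zeta\mathsf w_\kappa(Z)
\end{equation}
along the subsequence. Since the sequence $F_n$ was arbitrary, the upper limit in \eqref{LR} is at most $\E(\mathsf w_\kappa(Z)-M)_+$. This tends to zero as $M\to\infty$. Mutual contiguity follows from \eqref{LR}, because $1/w_n$ is tight. \qed

\subsection{Proof of Theorem \ref{thm:complex}}

By the Schur decomposition \cite[Chapter 6]{HKPV}, $G_n/\sqrt n$ is unitarily equivalent to $\operatorname{diag}(z)+V$. Here $V$ is strictly upper triangular and independent of $z$, with iid complex normal entries of variance $1/n$. The eigenvalues may be listed in any order. A direct calculation gives
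\[ \E[s_2\mid z]=L_1,\qquad\E[s_4\mid z]=L_2-2L_1/n . \]

Fix a real linear combination $s$ of $s_2$ and $s_4$, and work on the event $\max_i|z_i|\le2$, whose probability tends to one. As a function of the standard Gaussian coordinates of $V$, the variable $s$ has gradient $O(1)$ and Hessian of operator norm $O(1/n)$, both in $L^4$. The second order Poincar\'e inequality \cite[Theorem 2.2]{Ch} bounds the total variation distance to a normal law by $2\sqrt5$ times the product of these two norms, divided by the variance. So, given $z$, the variable $s-\E[s\mid z]$ is asymptotically normal, possibly with vanishing variance.

By the Gaussian Poincar\'e inequality, its conditional standard deviation is $O(1)$-Lipschitz in $z$ for the norm $(\frac1n\sum_i|z_i|^2)^{1/2}$. By the circular law, the eigenvalues can be ordered so that $z$ is within $o(1)$ of a deterministic vector in this norm, in probability. The conditional variance is therefore asymptotically deterministic.

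By \cite[Theorem 1.1]{RV}, centered statistics $\sum_if(|z_i|^2)$ with polynomial $f$ are asymptotically normal with variance $\int_0^1f'(u)^2u\,du$. Thus, along a further subsequence in \eqref{limit}, we may write $Z=L+N$. Here $L$ is the limit of $(L_1,L_2)$, the vector $N$ is centered normal and independent of $(\zeta,L)$, and
\[ \operatorname{Cov}L=\begin{pmatrix}1/2&-1/3\\-1/3&1/3\end{pmatrix},\qquad\operatorname{Cov}N=\operatorname{Cov}Z-\operatorname{Cov}L=\begin{pmatrix}1/2&1/3\\1/3&5/3\end{pmatrix}. \]
For $\beta=2$,
\[ \mathsf w_\kappa(Z)=(1+\kappa)^{-1/2}\exp\Big(\frac{\kappa Z_1^2}{2(1+\kappa)}+\frac{\kappa Z_2}2-\frac{\kappa^2}4\Big). \]
Average this over $N$. The factor $e^{\kappa N_2/2}$ contributes $e^{5\kappa^2/24}$ and shifts $N_1$ by $\kappa/6$. The remaining Gaussian integral gives the function of $L$ that defines $w_n$ in Theorem \ref{thm:complex}. We now deduce \eqref{LR} from \eqref{limit} as before. \qed

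\appendix

\section{A lemma on circular elements}\label{app}

This appendix proves Lemma \ref{lem:free}. We use two standard facts \cite{VDN}. The operator $\mathsf C^+$ has adjoint $\mathsf C^-$ and is a standard circular element for the vacuum state, which is a trace. The law of $\mathsf C^+\mathsf C^-$ is the Marchenko--Pastur law, whose logarithmic mean is $-1$.

Let $\mathsf t(b)=\langle\Omega,b\Omega\rangle$ be the trace on the $*$-algebra generated by $c_1=\mathsf C^+\otimes1$ and $c_2=1\otimes\mathsf C^+$. Let $\mathcal N_i$ multiply a pair of words by the length of its $i$th word, and put $\mathcal N=\mathcal N_1+\mathcal N_2$.

Enlarge the alphabet by two primed letters. This gives a free copy $y_i$ of $c_i$ in each tensor factor. For a polynomial $b$, let $\mathsf d_ib$ be its derivative at $u=0$ under the substitution $c_i\mapsto c_i+uy_i$, with $u$ real. Rotating each letter towards its primed copy by an angle $u$ defines a unitary which fixes $\Omega$ and conjugates $c_i$ to $c_i\cos u+y_i\sin u$. So $(\mathsf d_ib)\Omega$ is obtained from $b\Omega$ by priming one letter of the $i$th word in all possible ways. Hence
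\begin{equation}\label{num}
\mathsf t\big((\mathsf d_ib')^*\mathsf d_ib\big)=\langle b'\Omega,\mathcal N_ib\Omega\rangle,\qquad\text{and in particular}\qquad\mathsf t(c_i^*b)=\mathsf t(y_i^*\mathsf d_ib).
\end{equation}

\subsection{Proof of Lemma \ref{lem:free}}

By symmetry we may take $\tau=-$. For $0\le s\le1$ and $\eta>0$, put
\[ a=c_1-sc_2,\quad R=(aa^*+\eta^2)^{-1},\quad\tilde R=(a^*a+\eta^2)^{-1},\quad I_i=\eta^2\,\mathsf t(y_i^*Ry_i\tilde R)\ge0 . \]
The operator $R$ is given by a Neumann series of polynomials in $aa^*$, which converges in norm together with its derivatives. So \eqref{num} applies to expressions involving $R$. We have
\[ \mathsf d_i(Ra)=\eta^2R(\mathsf d_ia)\tilde R-Ra(\mathsf d_ia)^*Ra . \]
The last term does not contribute to $\mathsf t(y_i^*\,\cdot\,)$, because multiplying $y_i$ by a phase preserves the joint law. Therefore
\begin{equation}\label{SD}
\mathsf t(c_1^*Ra)=I_1,\qquad\mathsf t(c_2^*Ra)=-sI_2 .
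\end{equation}
It follows that $\frac d{ds}\mathsf t\log(aa^*+\eta^2)=2sI_2\ge0$.

Now set $s=1$, so that $a=\mathsf A^+$. Comparing with $s=0$ gives $\mathsf t\log(aa^*+\eta^2)\ge-1$ for all $\eta$. So the law of $aa^*$ has no atom at zero, and
\[ q_\eta:=\eta^2R\Omega=\Omega-a(a^*R\Omega) \]
tends to zero in norm as $\eta\to0$.

By \eqref{SD}, $I_1+I_2=\mathsf t(a^*Ra)\le1$. Since $\eta^2R^2\le R$ and $a^*R^2a\le\tilde R$, we have $\|\eta^2Ry_ia^*R\|^2_{L^2(\mathsf t)}\le I_i$. Up to sign, $\mathsf d_i(\eta^2R)$ is the sum of this element and its adjoint. So \eqref{num} gives
\[ \langle q_\eta,\mathcal Nq_\eta\rangle\le4 . \]
Thus $q_\eta\to0$ weakly in the Hilbert space with squared norm $\langle q,(1+\mathcal N)q\rangle$.

Let $\mathcal Q$ be the set of vectors $\Omega-\mathsf A^+K$, where $K$ is a finite combination of pairs of odd total length. By the Neumann series, each $q_\eta$ lies in the closure of $\mathcal Q$ in this Hilbert space. Since $\mathcal Q$ is convex, its closure is weakly closed and so contains $0$. Choose $q\in\mathcal Q$ with $\langle q,(1+\mathcal N)q\rangle\le(\theta/5)^2$.

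A word of length $k+1$ has at most $k+1$ preimages under $\mathsf J^-$. Hence $\Theta:=\mathsf J^-q$ has norm at most $\theta/5$, and it involves only words of odd length. For every nonempty word $w$, the definitions give
\[ \sum_\sigma\mathsf J^\sigma\mathsf A^{-\sigma}(\emptyset\otimes w^{\mathrm{rev}})=\sum_\sigma\big((-\sigma)\sigma w-\sigma(-\sigma)w-\mathbf 1_{w\text{ begins with }\sigma}\,w\big)=-w . \]
Put
\[ q^\sigma=\mathbf 1_{\sigma=-}\,q+\mathsf A^{-\sigma}(\emptyset\otimes\Theta^{\mathrm{rev}}). \]
These vectors have the required form, and $\mathsf J^+q^++\mathsf J^-q^-=\Theta-\Theta=0$. Since $\|\mathsf A^\pm\|\le4$, their norms are at most $\theta$. \qed

\end{document}
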